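# Weighted subtrees against the best pruning in hindsight: a fourth-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a learner can follow the best pruning of a classification tree when no complexity penalty is added to the pruning's excess risk. The setting is binary classification on a tree of polynomial size and polylogarithmic depth, fixed independently of the $n$ training points. Prunings use majority labels, with ties settled by one fair coin. Let $\mathcal E_n^*$ be the expected excess risk of the best pruning, chosen in hindsight with full knowledge of the distribution.

We give a weighted vote over subtrees, whose leaves may abstain, with expected excess risk at most $n^{o(1)}\big((\mathcal E_n^*)^{1/4}+n^{-1/2}\big)$ for every distribution. The vote uses the same $n$ points, needs no knowledge of $\mathcal E_n^*$, and is trained in time $n^{1+o(1)}$. No learner can improve the exponent $1/4$, even on a dyadic tree with a uniform marginal.

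## 1 Introduction

A large classification tree $T_0$ is usually either pruned to a subtree [2] or replaced by a weighted vote over its subtrees [3, 4]. Both approaches aim to do as well as the best pruning. Nguyen and Kpotufe [1] showed that an efficient vote attains the convergence rates of pruning. Their guarantee has the form

$$\text{excess risk}\ \lesssim\ \min_T\big(\mathcal E(h_T)+\mathrm{pen}_n(T)\big),$$

where $\mathcal E(h_T)$ is the excess risk of subtree $T$. Guarantees for pruning and tree selection have a similar form [5, 6, 7, 8, 9], and in all of them the penalty is at least of order (number of leaves)$/n$.

Such bounds describe worst cases over smoothness classes well. On a given distribution, however, the penalty can be far larger than the risk it accompanies. A leaf with a clear majority class needs only logarithmically many points to be labeled correctly with polynomially small failure probability. A pruning with $n/\log^2n$ leaves can therefore have excess risk $1/n$, while its penalty is at least $1/\log^2n$.

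This leaves open the literal question: *if the best pruning has excess risk $\varepsilon$, what can a learner guarantee from the same data?* In Gaussian regression, the ideal risk over dyadic partitions can be matched up to a logarithmic factor [10]. We show that in binary classification the answer is $\varepsilon^{1/4}$.

**Statistical contribution.** Our benchmark is $\mathcal E_n^*=\mathbb E\min_T\mathcal E(h_T)$. The oracle behind it knows the distribution and sees the empirical label of every node before it prunes. It is thus at least as good as every procedure that prunes the same labeled tree, including procedures with unlimited validation data.

For trees of polynomial size and polylogarithmic depth, and with symmetric tie-breaking, we show that one vote has excess risk $n^{-\alpha/4+o(1)}$ whenever $\mathcal E_n^*\le n^{-\alpha}$, for every $\alpha\in(0,2]$ (Theorem 1). There is no assumption on smoothness, noise, the marginal, or the size of the best pruning. No learner has a better exponent, even against an oracle that must prune before seeing the sample (Theorem 2). Hindsight therefore leaves the exponent unchanged. Fixing the tree matters: if the oracle may also choose split directions, no positive exponent is attainable (Proposition 1).

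The upper bound is the difficult direction, because hindsight helps in two ways. The oracle can pick nodes whose labels are right by luck. It can also profit from weak signal spread over many scales, none of which is significant alone. We show that the first gain is offset by the small excess risk at stake in weakly signed cells. When the second gain is substantial, the signal is concentrated enough for a learner to locate it.

**Algorithmic contribution.** Each node casts a ballot when it has enough evidence for one class, and abstains otherwise. Deeper ballots receive larger weights. Following the most local significant evidence is a known device, used for nearest neighbors [11] and hierarchical groups [12], and related to pruning by confidence intervals [13]. The new part is the evidence, which combines weighted counts along paths with a screening step inside the node. Training takes time $n^{1+o(1)}$, and prediction reads one path.

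**Paper organization.** Section 2 gives the setup and the main ideas. Section 3 states the statistical results, and Section 4 defines the vote. The statistical results are proved in Section 5.

## 2 Preliminaries

### 2.1 Classification setup

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)\in\mathcal X\times\{-1,+1\}$. Let $\mu$ be the law of $X$ and $\theta(x)=\mathbb E[Y\mid X=x]$. Define the measures $\nu_\pm(B)=\int_B\max(\pm\theta,0)\,d\mu$. The **excess risk** of a classifier $h$ over the Bayes classifier is

$$\mathcal E(h)=\nu_+\{h=-1\}+\nu_-\{h=+1\}.$$

A **partition tree** $T_0$ has root $\mathcal X$, and the children of each internal node partition that node. We write $D_0$ for its depth, $|T_0|$ for its number of nodes, and $x\wedge y$ for the deepest node containing both $x$ and $y$. A **subtree**, or pruning, is obtained by turning some nodes into leaves. Throughout, $\ell=\log n$.

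**Assumption 1.** *The tree $T_0$ is fixed independently of the sample. For a constant $\kappa\ge1$, it satisfies $|T_0|\le n^\kappa$ and $D_0\le\ell^\kappa$.*

This covers the dyadic trees of [1] in any fixed dimension.

**Definition 1.** *Let $Y(B)=\sum_{i:X_i\in B}Y_i$, and let $\xi$ be an independent uniform sign, common to all nodes. Node $B$ has label $\operatorname{sign}Y(B)$, or $\xi$ if $Y(B)=0$. The classifier $h_T$ predicts the label of the leaf of $T$ containing $x$. The risks of the **best pruning in hindsight** and of the **best fixed pruning** are*

$$\mathcal E_n^*=\mathbb E\min_T\mathcal E(h_T)\ \le\ \mathcal E_n^\circ=\min_T\mathbb E\,\mathcal E(h_T).$$

The coin averages over the two possible default labels. With a fixed default, the oracle could use empty leaves to obtain that label wherever it wished, without any evidence.

For a set $B$ and a function $g$, we write

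$$m(B)=n\mu(B),\qquad f(B)=n\!\int_B\theta\,d\mu,\qquad z(B)=\frac{f(B)}{\sqrt{m(B)}},$$
$$\langle g\rangle=n\!\int g\theta\,d\mu,\qquad \|g\|^2=n\!\int g^2d\mu,$$

with $z(B)=0$ if $m(B)=0$.

### 2.2 Overview

**Where the fourth root comes from.** A cell with signal-to-noise ratio $z$ is mislabeled with probability about $e^{-z^2/2}$. The oracle knows whether this cell should be separated from its parent. A learner must distinguish it from an almost neutral cell that ought to follow its parent. The best threshold lies halfway, at $z/2$, and errs with probability about $e^{-z^2/8}$. This is Chernoff's testing exponent [14]. Similar calculations govern variable selection under Hamming loss [15].

**Bets.** We measure evidence by betting, as in [16]. For a sample $\mathcal S$, a sign $\sigma$ and a **bet** $w:\mathcal X\to[0,1)$, the **wealth** is

$$W^\sigma_{\mathcal S}(w)=\prod_{(X,Y)\in\mathcal S}\big(1+\sigma w(X)Y\big).$$

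Suppose the numbers of positive and negative points in a cell are independent Poisson variables with means $a>b$. The majority is wrong with probability about $e^{-(\sqrt a-\sqrt b)^2}$. For the best constant bet on the cell, $\mathbb E[1/W^+]=e^{-(\sqrt a-\sqrt b)^2/2}$, which is the square root of this quantity. Requiring wealth $e^\tau$ thus suggests a total error of $e^{-\tau}+e^\tau\sqrt{\varepsilon}$, whose minimum is of order $\varepsilon^{1/4}$.

**What hindsight adds.** The oracle can succeed at $x$ if any suitable ancestor of $x$ has the right label. Label sums along the path form a random walk, so we need a lower bound on the probability that this walk stays on the wrong side. Without drift, this probability can be as small as $m^{-1/2}$ for a path that reaches $m$ points [17]. But an almost pure cell with $m$ points and no obvious sign holds only about $m^{-1/2}$ excess risk per unit mass. These two factors cancel in our proof.

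Drift lowers the probability further, by an amount governed by its concave majorant, as for Brownian motion [18]. The contribution of the top few scales is recovered by a bet along the path. If lower scales contribute substantially, we screen the cell with part of the data and bet on the surviving set with another part. This last idea comes from sparse detection [19, 20].

## 3 Statistical results

### 3.1 Oracle risk for trees

**Theorem 1** (Fourth-root oracle inequality). *There are $C$ and $n_0$, depending only on $\kappa$, such that the following holds. Under Assumption 1, for $n\ge n_0$ and every distribution on $\mathcal X\times\{-1,+1\}$, the vote $\hat h$ of Section 4 satisfies*

$$\mathbb E\,\mathcal E(\hat h)\le e^{C(\log n)^{7/8}}\Big((\mathcal E_n^*)^{1/4}+n^{-1/2}\Big).$$

In particular, $\mathcal E_n^*$ may be replaced by $\mathbb E\,\mathcal E(h_{\hat T})$ for any pruning procedure $\hat T$, whatever information that procedure uses.

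### 3.2 Rate of convergence

Call $T_0$ the **standard dyadic tree** if it is the complete dyadic partition tree of $[0,1]$ of depth $\lfloor\log_2n\rfloor$.

**Theorem 2** (Lower bound). *Fix $\alpha,K>0$, and let $T_0$ be the standard dyadic tree. For every learner $\tilde h$ using $\lfloor Kn\rfloor$ points, there is a distribution with uniform marginal and $|\theta|\ge1/\log n$ such that, for large $n$,*

$$\mathcal E_n^*\le\mathcal E_n^\circ\le n^{-\alpha}\qquad\text{and}\qquad\mathbb E\,\mathcal E(\tilde h)\ge n^{-K\alpha/4-o(1)}.$$

*The $o(1)$ term depends only on $\alpha$, $K$ and $n$.*

The case $K=2$ matches the sample sizes of [1], where half the data labels the tree. There too, no learner can stay within a constant factor of the best pruning's actual excess risk. This is consistent with the theorems of [1], which include a penalty. The case $K=1$ and Theorem 1 give the exact exponent.

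**Corollary 1** (Fourth-root law). *On the standard dyadic tree, for every fixed $\alpha\in(0,2]$,*

$$\inf_{\tilde h}\ \sup_{P:\ \mathcal E_n^*\le n^{-\alpha}}\mathbb E\,\mathcal E(\tilde h)=n^{-\alpha/4+o(1)},$$

*where the infimum is over learners using $n$ points. The same holds with $\mathcal E_n^\circ$ in place of $\mathcal E_n^*$. The vote $\hat h$ attains these rates for all such $\alpha$ at once.*

### 3.3 The tree must be fixed

The dyadic decision trees of [6, 7] may halve any coordinate at each node. For this larger family there is no power law.

**Proposition 1.** *There is $c>0$ such that, for large $n$ and every learner $\tilde h$ using $n$ points, some distribution with uniform marginal on $[0,1]^2$ has the following properties. A fixed dyadic decision tree with majority labels has expected excess risk at most $e^{-\ell^2/4}$, while $\mathbb E\,\mathcal E(\tilde h)\ge c/\ell$.*

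**Remark 1** (Scope). Our results concern exponents. The subpolynomial factor and $n_0$ are large, and we make no practical claims for the procedure. We do not treat more than two classes. Ballots in our vote are not plain majority labels, and we do not know whether a vote restricted to such labels, as in [1], attains the exponent $1/4$.

## 4 Algorithmic results

Set
$$\delta=\ell^{-1/5},\qquad\rho=\ell^{-40},\qquad t_0=(\log\ell)^2,\qquad\Gamma=\{(1-\delta)^k:k\ge1\}\cap[1/n,1].$$

**Splitting.** Draw four independent Poisson numbers with means $\delta n$, $\delta n$, $(1-4\delta)n$ and $\delta n$. Take disjoint samples $\mathcal S_1,\dots,\mathcal S_4$ of these sizes. If the total exceeds $n$, return any classifier.

**Step 1: masses.** Put $M(B)=\ell^2+|\mathcal S_1\cap B|/\delta$. A descendant $B$ of a node $A$ is **small for $A$** if $M(B)\le\ell^{-30}M(A)$. Descendants of small nodes are small.

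**Step 2: screening.** Fix a node $A$ and a sign $\sigma$. For $x\in A$, let

$$g_x(y)=M(x\wedge y)^{-1/2}\,\mathbb 1\{x\wedge y\text{ is small for }A\}.$$

**Flag** $x$ if $W^\sigma_{\mathcal S_2}(\lambda g)\ge e^{t_0}$ for some $\lambda\in\Gamma$, where $g$ is either $g_x$ or the indicator of a small node containing $x$. Let $\Phi\subseteq A$ be the flagged set.

**Step 3: evidence.** We use two kinds of bets, both zero outside $A$.

- For $\lambda\in\Gamma$, the bet $w_\lambda$ equals $\lambda$ on $\Phi$ and $\rho\lambda$ on $A\setminus\Phi$.
- A **profile** is a nondecreasing map $\varphi:\{0,\dots,D_0\}\to\Gamma$ with $\varphi(0)\ge\rho\,\varphi(D_0)$. Given an **anchor** $x\in A$, it defines the bet $w_{\varphi,x}(y)=\varphi(\operatorname{depth}(x\wedge y))$ for $y\in A$.

The evidence for $\sigma$ at $A$ is

$$\Xi^\sigma(A)=\sum_{\lambda\in\Gamma}W^\sigma_{\mathcal S_3}(w_\lambda)+\sum_\varphi\frac1{|\mathcal S_3\cap A|}\sum_{x\in\mathcal S_3\cap A}W^\sigma_{\mathcal S_3}(w_{\varphi,x}).$$

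The second term is zero if $A$ contains no point of $\mathcal S_3$.

**Step 4: voting.** For $\tau\in\{0,1,\dots,\lfloor\ell/2\rfloor\}$, node $A$ casts the ballot

$$\operatorname{vote}_\tau(A)=\mathbb 1\{\Xi^+(A)\ge e^\tau\}-\mathbb 1\{\Xi^-(A)\ge e^\tau\}.$$

Give weight $2^j$ to the subtree obtained by cutting $T_0$ at depth $j$, and let $A_j(x)$ be its leaf containing $x$. With $\operatorname{sign}0=+1$, define

$$\hat h_\tau(x)=\operatorname{sign}\sum_{j=0}^{D_0}2^j\operatorname{vote}_\tau(A_j(x)).$$

The deepest nonzero ballot on the path of $x$ decides. Finally, $\hat h$ is the $\hat h_\tau$ with the fewest errors on $\mathcal S_4$.

**Proposition 2** (Running time). *Under Assumption 1, suppose the path of a point can be found in time $O(D_0)$. Then training takes $n^{1+o(1)}$ arithmetic operations, and prediction takes $O(D_0)$.*

*Proof.* A profile is determined by its top value and the multiplicities of the at most $\delta^{-1}\log(1/\rho)$ admissible grid values below it. For large $n$ this gives

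$$|\Gamma|+2\,\#\{\text{profiles}\}\le e^{\ell^{1/4}}.\tag{1}$$

Store the label counts of each sample at every occupied node. A node without points of $\mathcal S_3$ has $\Xi^+=\Xi^-$ and abstains. There are at most $n(D_0+1)$ pairs consisting of a node and a point of $\mathcal S_3$ in it. For each pair, the point's flag and the wealth of each profile anchored at it take polylogarithmic time, using the counts on its path. ∎

Any fixed number of other classifiers trained on $\mathcal S_3$ can join the final selection, at an additive cost of $n^{-1/2+o(1)}$. Theorem 1 can thus be had together with the rates of [1].

## 5 Appendix

In Sections 5.1–5.3, $n$ is large in terms of $\kappa$, and $c,C>0$ depend only on $\kappa$. A **Poisson sample of rate $r$** consists of a Poisson($rn$) number of i.i.d. points. Its restrictions to disjoint sets are independent, and for bounded $\phi\ge0$,

$$\mathbb E\prod\phi(X_i,Y_i)=\exp\big(rn\,\mathbb E[\phi(X,Y)-1]\big).\tag{2}$$

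We bound the loss under $\nu_+$. The argument for $\nu_-$ is symmetric.

### 5.1 Theorem 1: lower bounds on the oracle

A node $B$ is **pure** if $\nu_-(B)\le\rho\,\nu_+(B)$. Let $\mathcal C(x)$ be the chain of nodes met by starting at the leaf of $T_0$ containing $x$ and moving up until just before the first impure node. It may be empty, or it may reach the root.

A chain **fails** if $Y(B)\le0$ for all its nodes. Let $q(x)$ be the probability that $\mathcal C(x)$ fails on $n$ i.i.d. points. Define

$$q^*(x)=\max\Big\{q(x),\ \max_{A\ni x}\frac1{\nu_+(A)}\int_Aq\,d\nu_+\Big\},$$

where $A$ ranges over nodes with $\nu_+(A)>0$.

**Lemma 1.** $\int q^*d\nu_+\le n^{-2}+8\ell\,\mathcal E_n^*/\rho$.

*Proof.* Suppose $\xi=-1$, and let $T$ be any subtree. If $\mathcal C(x)$ fails and $h_T(x)=+1$, then the leaf of $T$ containing $x$ is not in $\mathcal C(x)$. Hence $x$ lies in an impure node contained in a positive leaf of $T$. The maximal such nodes are disjoint, and each has $\nu_+\le\nu_-/\rho$. Therefore

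$$\nu_+\{x:\mathcal C(x)\text{ fails}\}\le\nu_+\{h_T=-1\}+\rho^{-1}\nu_-\{h_T=+1\}\le\mathcal E(h_T)/\rho.$$

Minimize over $T$ and take expectations. Since $\xi$ is an independent fair coin, $Q=\int q\,d\nu_+\le2\mathcal E_n^*/\rho$.

The maximal nodes on which $q$ has average above $t$ are disjoint, so $\nu_+\{q^*>t\}\le2Q/t$. Integrating over $t\in[n^{-2},1]$ gives the claim. ∎

Now take any chain $B_1\subseteq\dots\subseteq B_k$, and put $B_0=\emptyset$ and $m_j=m(B_j)$. The linear pieces of the least concave majorant of the points $(m_j,f(B_j))$, $0\le j\le k$, divide $B_k$ into **blocks** of the form $B_j\setminus B_i$. Shells of zero mass are attached to a neighboring block.

For a block, let $a$ and $b$ be the expected numbers of positive and negative points in it, out of $n$. Its slope is $\gamma=(a-b)/(a+b)$, and slopes decrease outward. A block is **rising** if $a>b$. The **energy** of the chain is

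$$I=\sum_{\text{rising blocks}}(\sqrt a-\sqrt b)^2.$$

Suppose $z(B_j)\le U$ for all $j$. By concavity, a rising block ending at $B_j$ satisfies

$$\gamma\le\frac{f(B_j)}{m_j}\le\min\Big(1,\frac U{\sqrt{m_j}}\Big),\qquad(\sqrt a-\sqrt b)^2\le\gamma(a-b)=\gamma^2(a+b).\tag{3}$$

The blocks ending at $m_j\le t$ therefore contribute at most

$$\int_0^t\min(1,U^2/u)\,du\le U^2\big(1+\log_+(t/U^2)\big).\tag{4}$$

In particular, $I\le1$ when $U=1/\ell$.

**Lemma 2** (Probability of failure). *There is an absolute constant $c>0$ such that the following holds. Let*
$$\pi=\frac c{\log(2+m_k)}\sqrt{\frac{1+m_1}{(1+I)(1+m_k)}}.$$
*On a Poisson sample of rate 1, the chain fails with probability at least*
$$\pi^{1+1/s}e^{-(1+s)I}\quad\text{for }0<s\le1,\qquad\qquad\pi^{1+1/s}e^{-2(1+s)I}\quad\text{for }s>1.$$

*Proof.* We remove the positive drift, bound the probability of failure under the new law, and change back.

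*The new law.* Define a Poisson law $\tilde{\mathbb P}$ by altering the intensities on each rising block.

- If $s\le1$, multiply the positive intensity by $\sqrt{b/a}$ and the negative one by $\sqrt{a/b}$. When $b=0$, just remove the positive points.
- If $s>1$, multiply the positive intensity by $b/a$.

Each rising block now has drift zero. An initial part of it, with original means $a',b'$, has $a'b\le ab'$ by the majorant property, so its new drift is nonpositive. After the last rising block the majorant does not increase. Hence $\tilde{\mathbb E}Y(B_j)\le0$ for every $j$. The new expected number of points in $B_k$ is at most $m_k$.

Let $v$ be the new expected number of points in $B_1$. If the first block has $a\le4b$, then $v\ge m_1/4$. Otherwise $I\ge a/4\ge m_1/5$. In both cases,
$$1+m_1\le5(1+I)(1+v).\tag{5}$$

*Failure under the new law.* The process $Z_j=Y(B_j)-\tilde{\mathbb E}Y(B_j)$ is a $\tilde{\mathbb P}$-martingale with $Z_j\ge Y(B_j)$. Let $\Omega_j=\{Z_1,\dots,Z_j<1\}$. Label sums are integers, so the chain fails on $\Omega_k$. We have

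$$\tilde{\mathbb E}[(1-Z_{j+1})\mathbb 1_{\Omega_{j+1}}]=\tilde{\mathbb E}[(1-Z_{j+1})_+\mathbb 1_{\Omega_j}]\ge\tilde{\mathbb E}[(1-Z_j)\mathbb 1_{\Omega_j}].$$

It follows that
$$\tilde{\mathbb E}[(1-Z_k)\mathbb 1_{\Omega_k}]\ge\tilde{\mathbb E}(1-Z_1)_+\ge u:=\max\big(1,\tfrac12\tilde{\mathbb E}|Z_1|\big).$$
The second and fourth moments of $Z_1$ are $v$ and $v+3v^2$, so Hölder's inequality gives $u\ge c\sqrt{1+v}$.

Put $\lambda=(1+m_k)^{-1/2}$ and $y=\lambda^{-1}\log(2/\lambda)$. By (2), $\tilde{\mathbb E}e^{-\lambda Z_k}\le e$. Since $t_+\le e^{\lambda t-1}/\lambda$, we get $\tilde{\mathbb E}(-Z_k-y)_+\le1/2$. Thus $u\le(1+y)\tilde{\mathbb P}(\Omega_k)+1/2$. Together with (5), this gives $\tilde{\mathbb P}(\text{fail})\ge\pi$.

*Changing back.* With $L=d\tilde{\mathbb P}/d\mathbb P$, Hölder's inequality gives
$$\mathbb P(\text{fail})\ge\tilde{\mathbb P}(\text{fail})^{1+1/s}\,(\mathbb EL^{1+s})^{-1/s}.$$
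Multiplying a Poisson mean $a$ by $r$ contributes $a\big(r^{1+s}-1-(1+s)(r-1)\big)$ to $\log\mathbb EL^{1+s}$.

Write $h=(\sqrt a-\sqrt b)^2$ and $e^{2t}=a/b$, so that $h=2\sqrt{ab}(\cosh t-1)$. For $s\le1$, a block contributes
$$sh+2\sqrt{ab}\,(\cosh st-1)\le s(1+s)h.$$
If $b=0$, it contributes $sh$. For $s>1$, Taylor's theorem bounds the contribution by $s(1+s)(a-b)^2/(2a)\le2s(1+s)h$. Summing over blocks completes the proof. ∎

**Lemma 3.** *Let $\mu(B)\le\ell^{-2}$. Suppose an event determined by the points in $B$ has probability $p\ge n^{-5}$ on a Poisson sample of rate 1. Then it has probability at least $cp$ on $n$ i.i.d. points.*

*Proof.* Let $N$ and $N'$ be the Poisson counts inside and outside $B$. Conditioning on $N+N'=n$ multiplies the probability of an outcome in $B$ with $N=j$ by
$$\mathbb P(N'=n-j)\big/\mathbb P(N+N'=n).$$
By Stirling's formula, this ratio is bounded below by a constant when $|j-m(B)|\le\sqrt n$. By Bernstein's inequality, the other values of $j$ have total probability at most $2e^{-\ell^2/4}\le p/2$. ∎

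### 5.2 Theorem 1: upper bounds for the vote

The four sample sizes sum to more than $n$ with probability at most $1/n$. At this cost we treat $\mathcal S_1,\dots,\mathcal S_4$ as independent Poisson samples. By Chernoff's bound and Assumption 1, with probability at least $1-1/n$,

$$\tfrac12\big(m(B)+\ell^2\big)\le M(B)\le2\big(m(B)+\ell^2\big)\quad\text{for all nodes }B.\tag{6}$$

We condition on such an $\mathcal S_1$ and fix $\tau\in[0,\ell/2]$. Write $F(B)=n\nu_+(B)$.

**Lemma 4** (False evidence). *If $A$ is pure, then $\mathbb P(\Xi^-(A)\ge e^\tau)\le e^{\ell^{1/4}-\tau}$.*

*Proof.* Every bet of Step 3 has $\min_Aw\ge\rho\max_Aw$. Purity then gives $\int w\theta\,d\mu\ge0$.

Condition on $\mathcal S_2$ and on $|\mathcal S_3\cap A|$, so that the points in $A$ are i.i.d. Each factor of $W^-(w_\lambda)$ has mean at most 1. Given an anchor, the same holds for each factor of $W^-(w_{\varphi,x})$ except the anchor's own, which is at most 2. The claim follows from (1) and Markov's inequality. ∎

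**Lemma 5** (Simple bets). *Let $0\le g\le1$, $0<d\le\langle g\rangle$, and $\max(\|g\|^2,d)\le\beta\le\min(d^2,n)$. There is $\lambda\in\Gamma$ such that, on a Poisson sample of rate $r$ and for every $t$,*
$$\mathbb P\big(W^+(\lambda g)<e^t\big)\le\exp\big(t-rd^2/(16\beta)\big).$$

*Proof.* Choose $\lambda\in\Gamma\cap[d/(8\beta),d/(4\beta)]$. Since $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$, (2) gives
$$\log\mathbb E[1/W^+]\le r(-\lambda d+2\lambda^2\beta)\le-rd^2/(16\beta).$$
Apply Markov's inequality. ∎

For $g=\mathbb 1_B$ with $z(B)\ge1$, we may take $d=f(B)$ and $\beta=m(B)$, so that $d^2/\beta=z(B)^2$.

For the rest of this subsection, fix a pure node $A$ with $1/\ell\le z(A)\le\ell$, and put $m=m(A)$. Then

$$\sqrt m/\ell\le F(A)\le2\ell\sqrt m,\qquad n\nu_-(A)\le\sqrt m.\tag{7}$$

For $x\in A$, the path from its leaf up to $A$ splits into the **lower chain**, made of the nodes that are small for $A$, and the **middle chain**, made of the rest. By (6), every node $B$ of the middle chain satisfies

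$$1+m(B)\ge\ell^{-33}(1+m).\tag{8}$$

**Lemma 6** (Betting along a path). *If the middle chain of some $x\in A$ has energy $I$, then*
$$\mathbb P\big(\Xi^+(A)<e^\tau\big)\le n^{-2}+\ell^{38}e^{\tau-(1-5\delta)I/2}.$$

*Proof.* Let the chain be $B_1\subseteq\dots\subseteq B_k=A$. By (2), a bet with constant value $w$ on a set with means $a,b$ contributes $(1-4\delta)\psi(w)$ to $-\log\mathbb E[1/W^+_{\mathcal S_3}]$, where
$$\psi(w)=\frac{aw}{1+w}-\frac{bw}{1-w}.$$
This function is concave and vanishes at 0. On a rising block, its maximum is $(\sqrt a-\sqrt b)^2/2$, attained at
$$w^*=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}\le\gamma.$$
The values $w^*$ decrease outward.

Choose $w_0\in\Gamma$ with $w_0\sqrt{1+m}\in[1/8,1/4]$. On each rising block with $w^*\ge w_0$, let $w$ be $w^*$ rounded down to $\Gamma$. On the rest of $A$, let $w=w_0$. We account for three losses.

- By concavity, rounding retains at least a fraction $1-\delta$ of $\psi(w^*)$.
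- The rising blocks with $w^*<w_0$ have total energy at most $2w_0^2m\le1/8$.
- By (7), the rest of $A$ has $\psi(w_0)\ge-w_0n\nu_-(A)-2w_0^2m\ge-1/2$.

Hence
$$\mathbb E\big[1/W^+_{\mathcal S_3}(w)\big]\le e^{1-(1-5\delta)I/2}.\tag{9}$$

By (7) and (8), the largest slope is at most
$$\min\Big(1,\frac{F(A)}{m(B_1)}\Big)\le\frac{1+F(A)}{1+m(B_1)}\le\frac{3\ell^{34}}{\sqrt{1+m}}\le\frac{w_0}\rho.$$
So there is a profile $\varphi$ with $w=w_{\varphi,x'}$ for all $x'\in B_1$.

Let $N(B)=|\mathcal S_3\cap B|$. If $N(A)=0$, then $\Xi^+(A)\ge1=W^+_{\mathcal S_3}(w)$. Otherwise let $B_i$ be the first node of the chain with $N(B_i)>0$, and cap $\varphi$ at $\varphi(\operatorname{depth}B_i)$. The capped profile, with any anchor in $B_i$, agrees with $w$ on $\mathcal S_3$. Thus
$$\Xi^+(A)\ge\frac{N(B_i)}{N(A)}\,W^+_{\mathcal S_3}(w).$$

This fraction is at least $\ell^{-37}$, except with probability $n^{-2}$. Indeed, if $m\le\ell^{36}$, Chernoff's bound gives $N(A)\le2\ell^{36}$. If $m>\ell^{36}$, then (8) gives $m(B_1)\ge\ell^{-33}m/2\ge\ell^3/2$, and Chernoff's bound gives $N(B_1)\ge m(B_1)/2$ and $N(A)\le2m$. Markov's inequality and (9) finish the proof. ∎

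Call $x\in A$ **regular** if every node $B$ on its path up to $A$ has $\nu_-(B)\le\nu_+(B)/2$. Summing over the maximal nodes that violate this condition shows that irregular points have $\nu_+$-measure at most $2\nu_-(A)\le2\rho\,\nu_+(A)$.

A regular point $x$ is **visible** if $\langle g_x\rangle\ge\ell^{5/8}$ or some node of its lower chain has $z\ge\ell^{1/8}$. Other regular points are **hidden**. One of these two sets carries at least a third of $\nu_+(A)$.

**Lemma 7** (Hidden points). *The lower chain of a hidden point has energy at most $5\ell^{3/4}$.*

*Proof.* Use (3) and (4) with $U=\ell^{1/8}$. Blocks ending at $m_j\le\ell^2$ contribute $O(\ell^{1/4}\log\ell)$.

On any other rising block, ending at $B_j$, (6) gives $g_x\ge(4m_j)^{-1/2}$. Hence $\gamma\le2Ug_x$ on that block. Since $a-b\le F(\text{block})$, these blocks contribute at most $2Un\int g_x\,d\nu_+$.

The function $g_x$ is a nonnegative combination of indicators of nodes in the lower chain. Regularity therefore gives $n\int g_x\,d\nu_+\le2\langle g_x\rangle\le2\ell^{5/8}$. ∎

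**Lemma 8** (Visible points). *If the visible set $V$ has $F(V)\ge F(A)/3$, then $\mathbb P(\Xi^+(A)<e^\tau)\le1/n$.*

*Proof.* We show that screening keeps a constant fraction of the signal and removes almost all the mass.

Small nodes exist because $V$ is nonempty. By (6), this forces $m\ge\ell^2$, and every small node has $m(B)\le\bar m:=8\ell^{-30}m$. Let $C_1,C_2,\dots$ be the maximal small nodes. They are disjoint and cover both $V$ and $\Phi$. The sets $\Phi\cap C_i$ are independent, since each depends only on $\mathcal S_2\cap C_i$.

*Signal kept.* Along the lower chain of any $x$, (6) gives
$$\|g_x\|^2\le2\sum_j\frac{m_j-m_{j-1}}{m_j+\ell^2}\le2\ell.$$
Apply Lemma 5 to $g_x$ with $(d,\beta)=(\ell^{5/8},2\ell)$, or to a node with $z\ge\ell^{1/8}$. Each visible point is then flagged with probability at least $1-\exp(t_0-\ell^{1/20}/32)\ge1/2$.

Suppose $C_i$ meets $V$ and $F(C_i)\ge2\ell\sqrt{\bar m}$. Regularity gives $z(C_i)\ge\ell$, so all of $C_i$ is flagged except with probability $\exp(t_0-\delta\ell^2/16)$. A union bound over these nodes costs at most $n^{-2}$.

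For the other $C_i$ meeting $V$, (7) gives
$$\sum_iF(C_i)^2\le2\ell\sqrt{\bar m}\,F(A)\le6\ell^{-13}F(A)^2.$$
Hoeffding's inequality, applied to the variables $F(V\cap\Phi\cap C_i)$, now shows that except with probability $2n^{-2}$,
$$F(\Phi)\ge F(V)/2-F(A)/24\ge F(A)/8.\tag{10}$$

*Mass removed.* Let $H$ be the union of the small nodes with $z\ge1/\ell$. Each has $m(B)\le\ell F(B)\sqrt{\bar m}$. Summing over the maximal ones gives $m(H)\le6\ell^{-13}m$.

Take $x\in A\setminus H$. Since $\sqrt{1+u}\le1+u/2-u^2/12$ on $[-1,1]$, (2) gives
$$\log\mathbb E\sqrt{W^+_{\mathcal S_2}(\lambda g)}\le\delta\big(\lambda\langle g\rangle/2-\lambda^2\|g\|^2/12\big).$$
For the indicator of a small node containing $x$, the right side is at most 1, because $\langle g\rangle\le\|g\|/\ell$.

For $g_x$, write $M_j=M(B_j)$ along the lower chain $B_1\subseteq\dots\subseteq B_k$, and set $M_{k+1}=\infty$. Then
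$$\langle g_x\rangle=\sum_j\big(M_j^{-1/2}-M_{j+1}^{-1/2}\big)f(B_j)\le\frac{\sqrt2}\ell\sum_j\Big(1-\sqrt{\frac{M_j}{M_{j+1}}}\Big)\le\frac{\sqrt2}\ell\Big(1+\frac\ell2\Big)\le1.$$
So the right side is again at most 1. By Markov's inequality, $x$ is flagged with probability at most $|\Gamma|(D_0+2)e^{1-t_0/2}\le\ell^{-13}$.

Thus $\mathbb E\,m(\Phi)\le7\ell^{-13}m$. Since $\sum_im(C_i)^2\le\bar mm$, Hoeffding's inequality shows that except with probability $n^{-2}$,
$$m(\Phi)\le\ell^{-10}m.\tag{11}$$

*The bet.* Fix $\mathcal S_2$ satisfying (10) and (11), and let $g=\mathbb 1_\Phi+\rho\mathbb 1_{A\setminus\Phi}$. Then
$$\langle g\rangle\ge F(\Phi)-\rho F(A)\ge d:=\frac{\sqrt m}{10\ell},\qquad\max(\|g\|^2,\langle g\rangle)\le n\!\int g\,d\mu\le\beta:=2\ell^{-10}m.$$
Here $d^2/\beta=\ell^8/200$. By Lemma 5, some $w_\lambda=\lambda g$ has wealth at least $e^\tau$ on $\mathcal S_3$, except with probability $n^{-2}$. ∎

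### 5.3 Proof of Theorem 1

The chain $\mathcal C(x)$ is the deepest part of the path of $x$. So $\hat h_\tau(x)=+1$ whenever some node of $\mathcal C(x)$ has $\Xi^+\ge e^\tau$ and none has $\Xi^-\ge e^\tau$. Let $p(x)$ be the probability that no node of $\mathcal C(x)$ has $\Xi^+\ge e^\tau$. By Lemma 4,

$$\mathbb E\,\nu_+\{\hat h_\tau=-1\}\le(D_0+1)e^{\ell^{1/4}-\tau}+\int p\,d\nu_+.\tag{12}$$

**Two easy sets.** Let $\mathcal X_1$ be the set of $x$ for which some node of $\mathcal C(x)$ has $z>\ell$. Constant bets are given by constant profiles, so Lemma 5 yields $p\le1/n$ on $\mathcal X_1$.

For $x\notin\mathcal X_1$, let $m_x=m(B)$, where $B$ is the top node of $\mathcal C(x)$. Set $m_x=0$ if the chain is empty. The top node is pure and has $z\le\ell$, so $\nu_+(B)\le2\ell\mu(B)/\sqrt{m(B)}$. Summing over maximal top nodes gives, for all $t>0$,

$$\nu_+\{x\notin\mathcal X_1:m_x>t\}\le\frac{2\ell}{\sqrt t},\qquad\text{and hence}\qquad\int_{\mathcal X\setminus\mathcal X_1}\sqrt{1+m_x}\,d\nu_+\le2+\ell^2.\tag{13}$$

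In particular, $\mathcal X_2=\{x\notin\mathcal X_1:m_x>n/\ell^2\}$ has $\nu_+(\mathcal X_2)\le2\ell^2/\sqrt n$.

**The comparison.** We claim that for $x\notin\mathcal X_1\cup\mathcal X_2$,

$$p(x)\le\frac1n+e^{\tau+C\ell^{7/8}}\Big(q^*(x)\sqrt{1+m_x}\Big)^{1/2}.\tag{14}$$

Suppose first that every node of $\mathcal C(x)$ has $z<1/\ell$. The chain then has energy at most 1. Lemma 2 with $s=\ell^{1/8}$ and Lemma 3 give $q(x)\ge(1+m_x)^{-1/2}e^{-C\ell^{7/8}}$. This also holds for an empty chain. So the right side of (14) is at least 1.

Otherwise, let $A$ be the highest node of $\mathcal C(x)$ with $z(A)\ge1/\ell$. It is pure and has $z(A)\le\ell$, so Lemmas 6–8 apply. If its visible points carry a third of $\nu_+(A)$, Lemma 8 gives (14).

We may therefore assume that its hidden points carry a third of $\nu_+(A)$. Let $I$ be the largest energy of the middle chain of a hidden point. If $I>4\ell$, Lemma 6 gives $p(x)\le1/n$. If $I\le4\ell$, then $\delta I\le4\ell^{4/5}$, and Lemma 6 gives

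$$p(x)\le n^{-2}+e^{\tau-I/2+C\ell^{7/8}}.\tag{15}$$

Take any hidden $x'\in A$, and consider the chain from its leaf up to the top of $\mathcal C(x)$. It consists of the lower chain, the middle chain, and the nodes above $A$. We apply Lemma 2 to each part, using Lemma 7 for the first, (8) for the second, and (4) for the third.

| Part | Energy at most | $s$ | Failure probability at least $e^{-C\ell^{7/8}}$ times |
|---|---|---|---|
| lower chain | $5\ell^{3/4}$ | $\ell^{1/8}$ | $(1+m(A))^{-1/2}$ |
| middle chain | $I$ | $\delta$ | $e^{-I}$ |
| nodes above $A$ | $1$ | $\ell^{1/8}$ | $\big((1+m(A))/(1+m_x)\big)^{1/2}$ |

In the first and third rows, $\pi\ge1/n$, so $\pi^{1/s}\ge e^{-\ell^{7/8}}$. In the second, $\pi\ge\ell^{-20}$, so $\pi^{1+1/\delta}\ge e^{-\ell^{1/4}}$. The bounds hold trivially for empty parts.

Under Poisson sampling, the label sums on successive shells of the whole chain are independent. Each of the three failure events is decreasing in these sums. Harris's inequality [21] states that decreasing events of independent variables are positively correlated. The whole chain thus fails with probability at least

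$$(1+m_x)^{-1/2}e^{-I-C\ell^{7/8}}\ge n^{-5}.$$

By Lemma 3, the same bound holds for $n$ i.i.d. points, after increasing $C$.

The top of $\mathcal C(x)$ is either the root or has an impure parent. So $\mathcal C(x')$ is contained in the chain just considered, and $q(x')$ obeys the same lower bound. Averaging over $A$, where hidden points carry a third of $\nu_+$, we obtain

$$q^*(x)\ge\tfrac13(1+m_x)^{-1/2}e^{-I-C\ell^{7/8}}.$$

Together with (15), this proves (14).

**Integration.** Integrate (14), using the Cauchy–Schwarz inequality, (13) and Lemma 1. Insert the result in (12), and add the symmetric bound for $\nu_-$. This gives

$$\mathbb E\,\mathcal E(\hat h_\tau)\le e^{C\ell^{7/8}}\Big(e^{-\tau}+e^\tau\sqrt{\mathcal E_n^*+n^{-2}}+n^{-1/2}\Big).$$

Some $\tau\in\{0,\dots,\lfloor\ell/2\rfloor\}$ lies within 1 of $-\frac14\log(\mathcal E_n^*+n^{-2})$. For that value, the right side is at most $e^{C\ell^{7/8}}\big((\mathcal E_n^*)^{1/4}+n^{-1/2}\big)$.

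By Hoeffding's inequality, selection on $\mathcal S_4$ adds at most $C\sqrt{\log\ell/(\delta n)}$ in expectation. The events excluded at the start of Section 5.2 add at most $2/n$. ∎

### 5.4 Theorem 2

Choose the level of the tree whose cells have expected count $m\in[\ell^2,2\ell^2)$. Group these cells into sibling pairs $(G_j,B_j)$. Put $\gamma=\sqrt{2\alpha\ell/m}$, so that $\gamma\to0$ and $1/\ell=o(\gamma)$. For a binary vector $\omega$, define

$$\theta=1\text{ on }G_j,\qquad\theta=\begin{cases}1/\ell&\text{on }B_j\text{ if }\omega_j=0,\\-\gamma&\text{on }B_j\text{ if }\omega_j=1.\end{cases}$$

**The pruning.** Stop at $G_j\cup B_j$ if $\omega_j=0$, and at $G_j$ and $B_j$ if $\omega_j=1$. Then $\theta$ has constant sign on each leaf. By Chernoff's bound, a leaf with expected class counts $a,b$ has a wrong or tied majority with probability at most
$$e^{-(\sqrt a-\sqrt b)^2}\le e^{-z^2/2}.$$
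For a leaf $B_j$, this is $e^{-m\gamma^2/2}=n^{-\alpha}$. For the other leaves it is at most $e^{-m/4}\le n^{-\alpha}$. Thus $\mathcal E_n^\circ\le n^{-\alpha}$ for every $\omega$.

**The learner.** Fix $j$ and the other coordinates of $\omega$. Let $\mathbb P_0,\mathbb P_1$ be the two laws of the learner's sample. Let $\tilde{\mathbb P}$ be its law when $\theta=-\gamma/2$ on $B_j$.

Under $\tilde{\mathbb P}$, each of $\log(d\tilde{\mathbb P}/d\mathbb P_0)$ and $\log(d\tilde{\mathbb P}/d\mathbb P_1)$ has variance $O(\ell)$ and mean
$$(1+o(1))Km\gamma^2/8=(K\alpha/4+o(1))\ell.$$
By Chebyshev's inequality, both are at most $(K\alpha/4+o(1))\ell$ on an event of $\tilde{\mathbb P}$-probability at least $1/2$. Hence
$$\int\min(d\mathbb P_0,d\mathbb P_1)\ge n^{-K\alpha/4-o(1)}.$$

For each $x\in B_j$, this integral is a lower bound on the sum of the learner's two probabilities of disagreeing with the Bayes classifier at $x$. Each disagreement costs at least $1/\ell$, and the cells $B_j$ have total mass $1/2$. Averaging over uniform $\omega$ gives expected excess risk at least $n^{-K\alpha/4-o(1)}/(4\ell)$. Some $\omega$ attains at least this average. ∎

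### 5.5 Proposition 1

Tile $[0,1]^2$ by equal dyadic squares whose quarters have expected count $m\in[\ell^2,4\ell^2)$. In each square, set $\theta=1$ on the upper left quarter, $-1$ on the lower right, and $0$ on the upper right. On the lower left quarter set $\theta=\pm1/\ell$, with a separate sign for each square.

If the sign is positive, split the square into left and right halves. Otherwise split it into lower and upper halves. On each resulting leaf, $\theta$ does not take both signs, and $z^2\ge m/2$. As in Section 5.4, this tree has expected excess risk at most $e^{-m/4}\le e^{-\ell^2/4}$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $3m/\ell^2\le12$. The Bretagnolle–Huber inequality $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}}$ bounds the sum of the two error probabilities below by a constant. The lower left quarters have total mass $1/4$, so averaging over the signs gives excess risk at least $c/\ell$. ∎

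## References

[1] T. Nguyen and S. Kpotufe. PAC-Bayes tree: weighted subtrees with guarantees. *NeurIPS*, 2018.

[2] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] W. Buntine. Learning classification trees. *Statistics and Computing*, 1992.

[4] D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.

[5] M. Kearns and Y. Mansour. A fast, bottom-up decision tree pruning algorithm with near-optimal generalization. *ICML*, 1998.

[6] C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 2006.

[7] G. Blanchard, C. Schäfer, Y. Rozenholc and K.-R. Müller. Optimal dyadic decision trees. *Machine Learning*, 2007.

[8] S. Gey. Risk bounds for CART classifiers under a margin condition. *Pattern Recognition*, 2012.

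[9] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

[10] D. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 1997.

[11] A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.

[12] S. Deng and D. Hsu. Multi-group learning for hierarchical groups. *ICML*, 2024.

[13] N. Galbraith and S. Kpotufe. Classification tree pruning under covariate shift. arXiv:2305.04335, 2023.

[14] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 1952.

[15] C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 2018.

[16] G. Shafer. Testing by betting: a strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 2021.

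[17] F. Aurzada and T. Simon. Persistence probabilities and exponents. In *Lévy Matters V*. Springer, 2015.

[18] W. Bischoff and E. Hashorva. A lower bound for boundary crossing probabilities of Brownian bridge/motion with trend. *Statistics & Probability Letters*, 2005.

[19] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

[20] J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 2011.

[21] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.
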